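\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tp}[1]{{}^{t}#1}

\title{\bf The Gaussian representation of Riesz distributions\\ read from a marginal density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract:} Take a standard Gaussian sample in $\R^r$ whose $i$th component is recorded only in the first $s_i$ observations, where $0<s_1\le\dots\le s_r$ are integers, and put zeros in the empty places. Hassairi proved that the Gram matrix of the rows has a Riesz distribution with shape parameter $(s_1/2,\dots,s_r/2)$. We derive this in a few lines from the fact that a subvector of a Gaussian vector is Gaussian. The principal minors in the Riesz Laplace transform arise directly as normalizing constants of marginal densities. The proof uses no induction, Schur complement, triangular factorization or identity between minors, and it treats the singular and the absolutely continuous cases together.}

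\medskip
\noindent{\small{\it Keywords:} Riesz distribution, Wishart distribution, monotone missing data, marginal density, Laplace transform.}

\smallskip
\noindent{\small AMS Classification: 60B20, 60E10, 62H10.}

\section{Introduction}

Write $V$ for the real symmetric matrices of order $r$, with scalar product $\langle\theta,x\rangle=\tr(\theta x)$, and $\Omega\subset V$ for the positive definite ones. The identity matrix is $I_r$ and the transpose of $u$ is $\tp{u}$. The Laplace transform of a measure $\mu$ on $V$ is
$$L_\mu(\theta)=\int_V e^{\langle\theta,x\rangle}\mu(dx).$$
It determines $\mu$ as soon as it is known, and finite, on a nonempty open set.

If the columns of $U$ form a sample of size $n$ from $N_r(0,I_r)$, then $U\,\tp{U}$ is a Wishart matrix, with Laplace transform $\det(I_r-2\theta)^{-n/2}$. The Riesz distributions of Hassairi and Lajmi \cite{HL} extend the Wishart family by allowing a product of powers of principal minors in place of a power of the determinant. Hassairi \cite[Theorem 3.1]{H} showed that $U\,\tp{U}$ has such a distribution when the sample has a staircase of missing entries, filled with zeros. His proof is an induction on the steps of the staircase. Each step involves a block decomposition, a conditional Gaussian integral and a Schur complement.

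The closest earlier work, and the source of the shortest proofs we know, is the theory of quadratic maps of Graczyk and Ishi \cite{GI}. It leads to the theorem in two ways.
\begin{itemize}
\item One can split $U\,\tp{U}$ into the contributions of the columns and evaluate a Gaussian integral for each \cite[Example 3, Lemma 2.1, (2.12)]{GI}. The result is a product of powers of the \emph{lower right} minors of $I_r-2\theta$, whereas the Riesz distribution involves the \emph{upper left} minors of its \emph{inverse}. A second, algebraic step converts one into the other, by Jacobi's identity for complementary minors or by triangular factorization; see \cite[Sections 3.2 and 3.3]{GIK}.
\item One can use equivariance under triangular matrices \cite[Proposition 2.13, Section 3.1]{GI}. This means taking the Cholesky factor of $(I_r-2\theta)^{-1}$, checking that it preserves the staircase, computing the Jacobian of its action, and expressing that Jacobian through principal minors.
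\end{itemize}
For Gaussian matrices with prescribed zeros, and Veleva's related triangular construction of Bartlett type, see also Forrester \cite[Section 1]{F}.

We keep the splitting into columns, but need no algebraic step after it. The point is to regard $\Sigma=(I_r-2\theta)^{-1}$ as a covariance matrix. The integral over the \emph{observed} coordinates of a column is then, up to a normalizing constant, the density at $0$ of the \emph{missing} coordinates under $N_r(0,\Sigma)$. Their covariance is an upper left block of $\Sigma$, so the minor which appears is already the required one. Reading a marginal density at a point as a ratio of normalizing constants is an old device, known in Bayesian statistics as the Savage--Dickey ratio \cite{D}. The contribution of this note is only its use to prove Hassairi's theorem.

\section{Riesz distributions}

For $x\in\Omega$ and $1\le k\le r$, let $x_{[k]}$ be the upper left $k\times k$ block of $x$, and put $\Delta_k(x)=\det x_{[k]}$ and $\Delta_0(x)=1$. The generalized power with exponent $p=(p_1,\dots,p_r)\in\R^r$ is
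\begin{equation}\label{power}
\Delta_p(x)=\Delta_r(x)^{p_r}\prod_{k=1}^{r-1}\Delta_k(x)^{p_k-p_{k+1}}.
\end{equation}
For $\sigma\in\Omega$, the Riesz distribution $R_r(p,\sigma)$ is the probability measure on $V$, when there is one, with Laplace transform
\begin{equation}\label{riesz}
L_{R_r(p,\sigma)}(\theta)=\frac{\Delta_p\big((\sigma-\theta)^{-1}\big)}{\Delta_p(\sigma^{-1})},\qquad \theta\in\sigma-\Omega .
\end{equation}
The exponents $p$ for which it exists are described by a theorem of Gindikin (see \cite[Chapter VII]{FK} and \cite{HL}). We do not use that theorem, since the proof below also gives existence for the exponents considered here.

As $\Delta_k(2x)=2^k\Delta_k(x)$, formula (\ref{riesz}) for $\sigma=I_r/2$ reads
\begin{equation}\label{target}
L_{R_r(p,I_r/2)}(\theta)=\Delta_p\big((I_r-2\theta)^{-1}\big),\qquad \theta\in\tfrac12 I_r-\Omega .
\end{equation}

\section{Main result}

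Fix integers $0=s_0<s_1\le\dots\le s_r$. Let $U=(u_{ij})$ be the $r\times s_r$ random matrix in which the entries with $j\le s_i$ are independent $N(0,1)$ variables and all other entries are $0$. Thus, for $0\le k\le r-1$, each of the $s_{k+1}-s_k$ columns with index $s_k<j\le s_{k+1}$ consists of $k$ zeros followed by an $N_{r-k}(0,I_{r-k})$ vector.

\begin{theorem}[Hassairi \cite{H}]\label{main}
The matrix $X=U\,\tp{U}$ has distribution $R_r(p,I_r/2)$, where $p=(s_1/2,\dots,s_r/2)$.
\end{theorem}

\begin{proof}
On each $\R^m$ use the measure $d'z=(2\pi)^{-m/2}dz$, with respect to which $N_m(0,A)$ has the density
$$g_A(z)=(\det A)^{-1/2}\exp\big(-\tfrac12\,\tp{z}A^{-1}z\big).$$
Fix $\theta\in\frac12I_r-\Omega$ and set $\Sigma=(I_r-2\theta)^{-1}\in\Omega$. The first $k$ coordinates of an $N_r(0,\Sigma)$ vector have distribution $N_k(0,\Sigma_{[k]})$. Evaluating their density at the origin gives
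\begin{equation}\label{marginal}
\int_{\R^{r-k}}g_\Sigma(0,y)\,d'y=g_{\Sigma_{[k]}}(0)=\Delta_k(\Sigma)^{-1/2},\qquad 0\le k\le r-1.
\end{equation}
(Evaluation at a point is legitimate: $x\mapsto\int g_\Sigma(x,y)\,d'y$ is continuous, since $g_\Sigma(x,y)\le Ce^{-c|y|^2}$ for some $C,c>0$. For $k=0$ the formula says that $g_\Sigma$ has total mass $1$.)

Let $\xi$ be a column of $U$ with $k$ missing entries. For $z=(0,y)\in\R^k\times\R^{r-k}$ we have $\tp{z}\theta z-\frac12|y|^2=-\frac12\,\tp{z}\Sigma^{-1}z$. Hence, by (\ref{marginal}),
\begin{equation}\label{column}
E\big(e^{\tp{\xi}\theta\xi}\big)
=\Delta_r(\Sigma)^{1/2}\int_{\R^{r-k}}g_\Sigma(0,y)\,d'y
=\left(\frac{\Delta_r(\Sigma)}{\Delta_k(\Sigma)}\right)^{1/2}.
\end{equation}
Now $\langle\theta,X\rangle$ is the sum of $\tp{\xi}\theta\xi$ over the columns of $U$, which are independent. Therefore
$$E\big(e^{\langle\theta,X\rangle}\big)
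=\prod_{k=0}^{r-1}\left(\frac{\Delta_r(\Sigma)}{\Delta_k(\Sigma)}\right)^{(s_{k+1}-s_k)/2}
=\Delta_p(\Sigma)$$
by the definition (\ref{power}). This is the Laplace transform (\ref{target}).
\end{proof}

\begin{remark}
No identity between minors is concealed in (\ref{marginal}). The law of the first $k$ coordinates is obtained by putting $t_{k+1}=\dots=t_r=0$ in the characteristic function $\exp(-\frac12\sum_{i,j}\Sigma_{ij}t_it_j)$. In fact, the case of Jacobi's identity needed in the first approach of the Introduction is a by-product of the proof. Computed directly, the left side of (\ref{column}) equals $(\det B)^{-1/2}$, where $B$ is the lower right block of order $r-k$ of $\Sigma^{-1}$. So $\det B=\Delta_k(\Sigma)/\Delta_r(\Sigma)$.
\end{remark}

\begin{remark}
Only densities of Gaussian vectors are used, never a density of $X$. The singular case, in which $s_i<i$ for some $i$, therefore needs no separate argument. Equal values among the $s_i$ merely give exponents $0$ in the product. In particular the Wishart case $s_1=\dots=s_r$, which starts the induction in \cite{H}, is proved here along with the others.
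\end{remark}

\end{document}
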